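# Streaming Algorithms for Maximizing Monotone Submodular Functions over Layered Dynamic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A knapsack constraint is one of many constraints that a dynamic program can check while the items stream by. We study monotone submodular maximization under any constraint given by a layered dynamic program with one real-valued resource. Suppose that the program has at most $W$ states per layer and $N$ states in total, that a partial solution has at most $k$ items, and that the nonzero singleton values lie in $[1,\Delta]$. For every fixed $\varepsilon>0$, we give a randomized single-pass $\Omega(1/\log^{1+\varepsilon}N)$-approximation algorithm that runs in polynomial time and uses $W\cdot\mathrm{poly}(k,\log N,\log\Delta)$ space. Under a standard complexity assumption, the exponent of $\log N$ cannot be lowered below 1 in polynomial time, even offline. We also prove that the constant ratio known for the knapsack constraint does not extend to this class. Already for $W=2$, an algorithm whose space and number of passes are polynomial in $k$ and $\log N$ has ratio $O(1/\log k)$.

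## 1 Introduction

Let $E$ be a finite set of items. A function $f:2^E\to\mathbb R_+$ is *monotone* if adding items never decreases its value. It is *submodular* if the gain $f(S\cup\{e\})-f(S)$ from an item $e\notin S$ never increases as $S$ grows. We assume that $f(\emptyset)=0$ and that $f$ is given by a value oracle.

For a knapsack constraint, the power of one pass over a stream of items is now understood. Huang and Kakimura [11] obtained the ratio $2/5-\varepsilon$ by merging the stages of a multi-pass algorithm into one pass. Hajiaghayi, Mittal and Monemizadeh [9] recently reached $1/2-\varepsilon$, which is optimal [7].

For an additive objective, the knapsack problem is easy in a stream for a general reason. Its dynamic program reads each item once and keeps only the current layer of its table. The same reason applies to many other constraints. We ask whether it suffices for submodular objectives: *does a narrow dynamic program for the constraint always yield a good single-pass algorithm?*

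A *layered dynamic program* consists of disjoint sets of *states* $V_0=\{s\},V_1,\dots,V_n$ and of arcs from each layer to the next. Each arc $(u,w)$ has a nondecreasing function $\varphi_{uw}:\mathbb R\cup\{\infty\}\to\mathbb R\cup\{\infty\}$ with $\varphi_{uw}(\infty)=\infty$. A state $w\neq s$ may *carry* an item $e(w)$, and several states may carry the same item. The *load* of a path $P$ from $s$ is obtained from $0$ by applying the functions on its arcs in order. Writing $E(P)$ for the set of items carried on $P$, we consider the problem

$$\text{maximize}\quad f(E(P))\quad\text{subject to}\quad P\text{ is a path from } s\text{ to }V_n\text{ with finite load}.\tag{1}$$

We assume that such a path exists. A solution is reported as the set $E(P)$.

For example, let each arriving item $e$ have a layer with two states, one that skips $e$ and one that carries it. Arcs into the first state leave the load $z$ unchanged. The function on the arcs into the second state determines the constraint. In each case below, its value is $\infty$ when the stated condition fails.

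- *Knapsack:* $z\mapsto z+c(e)$, provided that this is at most the capacity $K$.
- *Increasing subsequences:* $z\mapsto c(e)$, provided that $z<c(e)$.
- *Jobs processed in arrival order:* $z\mapsto\max\{z,\mathrm{release}(e)\}+c(e)$, provided that this meets the deadline of $e$.

With more states, one can also count the chosen items, run a finite automaton on them, or require them to form a time-respecting walk in a graph whose edges arrive in the stream.

In our streaming model, the layers arrive one at a time with their items and incoming arcs. The instance is fixed before the algorithm makes its random choices. An item, a state or a number occupies one word of space. Our algorithms are given numbers $W,N,k,\Delta$, with $N\ge4$ and $2\le k\le N$, such that the following hold.

- **(A1)** Every layer has at most $W$ states, and there are at most $N$ states in total.
- **(A2)** Every path from $s$ with finite load has at most $k$ states that carry an item.
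- **(A3)** Every singleton value $f(\{e\})$ is either $0$ or in $[1,\Delta]$.

Our main result answers the question with a nearly logarithmic loss.

**Theorem 1.1.** *Fix $\varepsilon\in(0,1]$. Under (A1)–(A3), there is a randomized single-pass algorithm for the problem (1) that finds an $\Omega(1/\log^{1+\varepsilon}N)$-approximate solution with probability at least $1-1/N$. It uses $O(Wk^{3+16/\varepsilon}\log^{16}N\,\log(k\Delta))$ space, and its time per layer is polynomial in this bound.*

Unless NP has randomized quasi-polynomial-time algorithms, no polynomial-time algorithm achieves the ratio $1/\log^{1-\varepsilon}N$, even offline (see Remark 4.2). With more space, our ratio becomes independent of the length of the stream.

**Theorem 1.2.** *Fix $\delta\in(0,1]$. Under (A1)–(A3), there is a randomized single-pass algorithm for the problem (1) that finds an $\Omega(1/\log k)$-approximate solution with probability at least $1-1/N$. It uses $WN^{\delta}(\log N)^{O(\log k)}\log(k\Delta)$ space.*

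In small space, a constant ratio is impossible regardless of running time. To see this, it is enough to replace "the sizes sum to at most $K$" by "the sizes increase".

**Theorem 1.3.** *Let $d,m\geq1$ be integers, $k=2^d$ and $n=(2m)^d$. Consider the increasing-subsequence constraint on streams of $n$ items whose increasing subsequences have at most $k$ items. There is a coverage function, known to the algorithm and with all singleton values equal, for which the following holds. Any randomized $q$-pass algorithm that, with probability at least $2/3$, finds a feasible set of value more than $\frac{4}{d+4}$ times the optimum uses $\Omega(n^{1/d}/(qk^2))$ bits of space.*

Take $m=2^{cd}$ for a large constant $c$. Then Theorem 1.3 limits algorithms with $(k\log N)^{O(1)}$ space and passes to the ratio $O(1/\log k)$, which is $O(1/\sqrt{\log N})$ on these instances. For algorithms with unlimited running time, we leave open the gap between this bound and Theorem 1.1.

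Table 1: Results for the problem (1) and its special cases. Factors $\log(k\Delta)$ are omitted. The last two rows are offline results.

| | constraint | approx. ratio | #passes | space or time |
|---|---|---|---|---|
| Theorem 1.1 | layered program | $\Omega(1/\log^{1+\varepsilon}N)$ | 1 | $Wk^{O(1/\varepsilon)}\log^{O(1)}N$ space |
| Theorem 1.2 | layered program | $\Omega(1/\log k)$ | 1 | $WN^\delta(\log N)^{O(\log k)}$ space |
| Huang–Kakimura [11] | knapsack | $2/5-\varepsilon$ | 1 | $O(K\varepsilon^{-4}\log^4K)$ space |
| Hajiaghayi *et al.* [9] | knapsack | $1/2-\varepsilon$ | 1 | $O_\varepsilon(k)$ space |
| Chekuri–Pál [4] | orienteering | logarithmic loss | — | quasi-polynomial time |
| [8] | orienteering | logarithmic loss | — | polynomial time |

**Our Technique.**

For an additive objective, it suffices to keep one partial solution of least load for each state and each rounded value. For a submodular objective, two partial solutions of equal value are not interchangeable, because they overlap differently with future items. The knapsack algorithms in [11, 13] meet this difficulty when they look for a substitute for a large optimal item. In a general program we must substitute entire partial solutions, and we must do so many times.

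A substitution costs at most the value of the part in which the new solution differs from the old one. We can afford it if the new solution is further ahead, by an amount proportional to that part. This rule alone does not save space, as many different solutions may be equally far ahead.

We break such ties by a lottery. A partial solution is written as a word whose length measures its progress, and a winning word is lengthened by blanks at no cost. When many related words of similar length reach a state, one of them is likely to win, and the others can then be discarded. We hold lotteries at several scales. Their outcomes are indexed by the length at which they are first used, so the set of competitors in a lottery is independent of its outcome.

The danger is that the surviving words owe nearly all of their length to luck. We prevent this by attaching each lottery ticket to a prefix that lies well before the point where the ticket is used. A single prefix then determines the upcoming tickets *at all scales simultaneously*. One union bound shows that only logarithmically many of them win, so we do not pay a separate logarithm for each scale.

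**Related Work.**

Single-pass algorithms with constant ratio are known for cardinality [1, 7], knapsack [9, 11, 13], and matroid and matching constraints [2, 3, 9, 12]. In particular, Chakrabarti and Kale [2] transfer a class of streaming algorithms from additive to submodular objectives at a constant loss. Theorem 1.3 shows that no such transfer exists for layered programs. We know of no earlier small-space streaming algorithm with a polylogarithmic loss for the problem (1).

The closest offline problem is submodular orienteering, which asks for a walk of bounded length and maximum value in a directed graph. The recursive greedy algorithm of Chekuri and Pál [4] loses a logarithmic factor and takes quasi-polynomial time. In polynomial time on $\nu$ vertices, Rohwedder and Zenklusen [20] obtained the loss $O(\nu^\varepsilon)$, Rohwedder [19] obtained $2^{O(\sqrt{\log\nu\log\log\nu})}$, and the recent preprint [8] obtains a logarithmic loss. These results assume access to the whole graph. We do not use them, and we do not improve the offline ratio.

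Discarding dominated partial solutions goes back to Nemhauser and Ullmann [17]. Our lottery is related in spirit to Cohen's random ranks for reachability [5] and to the random head starts of Miller, Peng and Xu [16]. Sharing one logarithm among all scales is familiar from tree embeddings [6]. Our lower bound nests a reduction from set disjointness to coverage, of the kind used by McGregor and Vu [15], in a recursion like that of Halperin and Krauthgamer [10].

## 2 Preliminaries

We write $S+e$ for $S\cup\{e\}$. Logarithms are to base 2 unless stated otherwise. Let OPT be the item set of an optimal path. Until Section 3.4, we suppose that we know a number $v>0$ with $v\le f(\mathrm{OPT})\le2v$. Define

$$g(S)=\min\{2kf(S)/v,\ 4k\}.$$

This function is monotone and submodular. It equals $2kf/v$ on feasible solutions, and $g(\mathrm{OPT})\ge2k$.

Let $\ell=\lceil\log(16N)\rceil$. The algorithm has two integer parameters, $r\ge2$ and $\theta\ge24\ell^2$. From them we define

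$$D=\lceil\log_r(16k)\rceil,\qquad h=4D+3+\lceil\log_\theta(256N^5)\rceil,\qquad R=4h,$$

$$L=8k(R+1),\qquad p=\theta^{-2},\qquad b=\theta^4,\qquad t_j=r^j\quad(0\le j\le D).$$

Since $D\le\ell$ and $h\le6\ell$, we have

$$DR\le\theta\qquad\text{and}\qquad L\le16kR\le Rt_D.\tag{2}$$

### 2.1 Words and Tickets

A *word* is a finite sequence whose letters are item-carrying states or the *blank* $\circ$. For a word $\sigma$, let $|\sigma|$ be its length and $\#\sigma$ its number of non-blank letters, counted with repetition. In $g(\sigma)$ and $g(\sigma+e)$, the word stands for the set of items carried by its letters. Every word is a prefix of itself.

For $0\le j\le D$, let $y_j(\sigma)=t_j\lfloor|\sigma|/t_j\rfloor$. The *anchor* $a_j(\sigma)$ is the prefix of $\sigma$ of length $\max\{0,\,y_j(\sigma)-Rt_j\}$. Thus $a_{j+1}(\sigma)$ is a prefix of $a_j(\sigma)$. By (2), $a_D(\sigma)$ is empty whenever $|\sigma|\le L$.

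For each *level* $j\in\{0,\dots,D-1\}$, the *ticket* and the *class* of $\sigma$ are

$$T_j(\sigma)=(j,\ y_j(\sigma),\ a_j(\sigma)),\qquad C_j(\sigma)=(j,\ y_j(\sigma),\ a_{j+1}(\sigma)).$$

We call $y_j(\sigma)$ their *position*. Neither changes if $\sigma$ is replaced by its prefix of length $y_j(\sigma)$.

A ticket $(j,y,a)$ is *valid* if $Rt_j\le y\le L$. Each valid ticket is *lucky* independently with probability $p$, and no other ticket is lucky. A word $\tau$ *wins at level $j$* if $t_j$ divides $|\tau|$ and $T_j(\tau)$ is lucky. A word $\sigma$ *holds a voucher* if, for some $j$, it has a prefix $\tau$ that wins at level $j$ and satisfies $|\sigma|<|\tau|+2t_j$.

A *record* is a word that holds no voucher and in which every non-blank letter is immediately followed by $R$ blanks. The empty word is a record. For a record $\sigma$ and an item-carrying state $w$, we define the record $\mathrm{ext}(\sigma,w)$ in two steps. First append $w$ and $R$ blanks to $\sigma$. Then append further blanks, called *free*, as long as the word holds a voucher. This stops because no ticket of position greater than $L$ is lucky.

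Let $d(\sigma,\sigma')$ be the number of prefixes of $\sigma'$ that are not prefixes of $\sigma$. It satisfies the triangle inequality. The next lemma bounds the cost of a substitution by the progress that it makes.

**Lemma 2.1.** *Suppose that $\tau$ wins at level $j$ and $C_j(\tau)=C_j(\sigma)$. If $\sigma'$ is a record with prefix $\tau$, then*

$$|\sigma'|>|\sigma|\qquad\text{and}\qquad d(\sigma,\sigma')\le(R+1)(r+1)\,(|\sigma'|-|\sigma|).\tag{3}$$

*Proof.* We have $|\tau|=y_j(\sigma)>|\sigma|-t_j$. Since $\sigma'$ holds no voucher, $|\sigma'|\ge|\tau|+2t_j>|\sigma|+t_j$. The words $\sigma$ and $\sigma'$ share the prefix $a_{j+1}(\sigma)=a_{j+1}(\tau)$, whose length exceeds $|\sigma|-(R+1)t_{j+1}$. Hence

$$d(\sigma,\sigma')\le|\sigma'|-|\sigma|+(R+1)rt_j\le\bigl(1+(R+1)r\bigr)(|\sigma'|-|\sigma|).\qquad\square$$

### 2.2 Tables

An *entry* is a record or a class. The position of a record is its length. The entries form a forest: the parent of a record $\sigma$ is $C_0(\sigma)$, and the parent of $C_j(\sigma)$ is $C_{j+1}(\sigma)$ for $j<D-1$. This is well defined because $C_j(\sigma)$ determines $C_{j+1}(\sigma)$. Positions do not increase from an entry to its parent.

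A *table* $\lambda$ assigns a load in $\mathbb R\cup\{\infty\}$ to every entry. Only finite loads are stored. An entry is *live* if its load is finite and strictly smaller than the loads of all its proper ancestors. Two tables are *equivalent* if they have the same live entries with the same loads.

**Lemma 2.2.** *Resetting the loads of all non-live entries to $\infty$ gives an equivalent table. Moreover, each of the following operations gives equivalent results on equivalent inputs:*

*(i) replacing $\lambda(x)$ by $\min\{\lambda(x),z\}$, for a given entry $x$ and number $z$;*

*(ii) forming the table $x\mapsto\min_u\varphi_{uw}(\lambda_u(x))$ from tables $\lambda_u$.*

*Proof.* Let $\lambda^*(x)$ be the least load of $x$ and its ancestors. An entry $x$ is live exactly when $\lambda^*(x)$ is smaller than the $\lambda^*$-value of its parent (taken as $\infty$ for a root), and then $\lambda(x)=\lambda^*(x)$. Conversely, a finite value $\lambda^*(x)$ is the least load of a live entry among $x$ and its ancestors, since the highest entry attaining it is live. Thus two tables are equivalent if and only if they have the same $\lambda^*$, and the reset preserves $\lambda^*$.

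Operation (i) replaces $\lambda^*$ by $\min\{\lambda^*,z\}$ on $x$ and its descendants. Nondecreasing functions commute with minima, so the result of (ii) has $\lambda^*(x)=\min_u\varphi_{uw}(\lambda_u^*(x))$. $\square$

## 3 Single-Pass Algorithm for Layered Dynamic Programs

This section proves the following trade-off. We describe the algorithm in Section 3.1, analyze the lottery in Section 3.2, and bound the approximation ratio in Section 3.3. Theorems 1.1 and 1.2 are derived in Section 3.4.

**Theorem 3.1.** *Suppose that (A1) and (A2) hold and that $v\le f(\mathrm{OPT})\le2v$. With probability at least $1-1/N$, Algorithm* Lottery$(v)$ *uses $O(Wk^3\theta^{4D+4})$ space and returns a feasible solution $S$ with*

$$f(S)\ge\frac{f(\mathrm{OPT})}{4(r+1)(R+1)}.$$

### 3.1 Algorithm with Optimal Value

The algorithm computes a table $\lambda_w$ for each state $w$; see Algorithm 1. A record is extended when the item of $w$ can pay for one more unit of $g$. A valuable item may pay for several successive extensions at the same state.

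**Algorithm 1**

```
 1: procedure Lottery(v)
 2:   In λ_s, give load 0 to the empty record and ∞ to all other entries.
 3:   while layer V_i is arriving do
 4:     for each state w in V_i do
 5:       λ_w(x) := min over arcs (u,w) of φ_uw(λ_u(x)), for all entries x.
 6:       if w carries an item then
 7:         for y = 0, 1, 2, ... and each live record σ of length y do
 8:           if g(σ + e(w)) ≥ #σ + 1 then
 9:             σ' := ext(σ,w);  λ_w(σ') := λ_w(σ).
10:             for each prefix τ of σ' with |τ| > y, and each level j do
11:               if τ wins at level j then
12:                 λ_w(C_j(τ)) := min{ λ_w(C_j(τ)), λ_w(σ) }.
13:       Discard the entries of λ_w that are not live.
14:     Discard the tables of V_{i-1}.
15:   return the best witness stored at a state of V_n.
```

With each stored record $\sigma$ at $w$ we keep a *witness*. This is the item set of a path from $s$ to $w$ that has load $\lambda_w(\sigma)$ and visits all the states in $\sigma$. In Line 5, the witness is continued along a minimizing arc. In Line 9, it is copied. Hence the output is feasible.

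Line 8 ensures that $\#\sigma\le g(\sigma)\le4k$ for all records produced, so the loop in Line 7 is finite. Extending a record of length $y$ changes only entries of position greater than $y$. Therefore a record is live when Line 7 examines it if and only if it is live in the completed table $\lambda_w$.

By Lemma 2.2, omitting Line 13 changes neither the live entries, nor their loads, nor the extensions performed. In the analysis, $\lambda_w$ denotes the completed table in the run *without* Line 13.

When Line 9 extends $\sigma$ to $\sigma'$ at a state $u$, we say that each prefix $\tau$ of $\sigma'$ longer than $\sigma$ is *created*, and we write $\bar\tau=\sigma'$. The last non-blank letter of $\tau$ is $u$, and the part before that letter is $\sigma$. Hence a word is created at most once. We also regard the empty word $\tau$ as created, with $\bar\tau=\tau$. Let $\mathcal P_y$ be the set of created words of length $y$, and put $\Lambda_w(\tau)=\lambda_w(\bar\tau)$.

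**Lemma 3.2.** *The following hold for every state $w$.*

*(i) If $\tau$ is created by extending $\sigma$ at $u$, then $\Lambda_w(\tau)$ is the least value obtained from $\lambda_u(\sigma)$ by applying the functions along a path from $u$ to $w$. It is $\infty$ if there is no such path.*

*(ii) Every prefix $\pi$ of a created word $\tau$ is created, and it satisfies $\Lambda_w(\pi)\le\Lambda_w(\tau)$ and $g(\pi)\ge\#\pi$.*

*(iii) For a class $C$ of level $j$ and position $y$,*

$$\lambda_w(C)=\min\{\Lambda_w(\tau)\mid\tau\in\mathcal P_y,\ C_j(\tau)=C,\ T_j(\tau)\text{ is lucky}\}.$$

*(iv) The set $\mathcal P_y$ and the values $\Lambda_w(\tau)$ for $\tau\in\mathcal P_y$ are determined by the outcomes of the tickets of position less than $y$.*

*Proof.* The record $\bar\tau$ receives the load $\lambda_u(\sigma)$ at $u$ and is afterwards affected only by Line 5. This gives (i). It also gives $\lambda_w(\sigma)\le\Lambda_w(\tau)$, because $\sigma$ is propagated along the same paths. Now (ii) follows by induction on $\#\tau$, using Line 8. A class receives loads only from Line 12, and these are propagated in the same way, which gives (iii).

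We prove (iv) by induction on $y$, together with the claim that the loads of all entries of position $y$ are determined by the tickets of position at most $y$. Both statements are clear for $y=0$.

Let $y\ge1$. A created word of length $y$ comes from extending a record $\sigma$ with $|\sigma|<y$. Whether $\sigma$ is extended at a given state, and with which load, depends only on the loads of $\sigma$ and its ancestors. These entries have position less than $y$. Whether the extension reaches length $y$ depends only on which shorter words hold vouchers, and hence on tickets of position less than $y$. Together with (i), this proves (iv).

The claim for classes now follows from (iii). A record of length $y$ has a finite load only if it belongs to $\mathcal P_y$. Whether a word $\tau\in\mathcal P_y$ is a record depends only on tickets of position at most $y$, and if it is, then $\bar\tau=\tau$. This proves the claim for records. $\square$

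### 3.2 Analysis of the Lottery

We show that there are enough winners to keep the tables small, but not so many that length stops reflecting value.

**Lemma 3.3.** *With probability at least $1-1/N$, both of the following hold.*

*(a) For every state and every $y\le L$, at most $b^D$ records of length $y$ are live, and at most $b^D$ classes of each level with position $y$ are live.*

*(b) Every created record $\sigma$ satisfies $|\sigma|\le2(R+1)\,\#\sigma\le L$.*

*Proof.* For a state $w$ and a class $C$ of level $j$ and position $y$, consider the words $\tau\in\mathcal P_y$ with $C_j(\tau)=C$ and $\Lambda_w(\tau)<\infty$. The *queue* of $(w,C)$ lists the distinct tickets $T_j(\tau)$ of these words. They are sorted by the least value $\Lambda_w(\tau)$ of a word having the ticket, with ties broken by a fixed rule. If $y<Rt_j$, the anchor is empty, and the queue has at most one ticket.

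For a word $\tau$ of length $y\ge1$, its *upcoming tickets* are the valid tickets $(j,y',a)$ such that $t_j$ divides $y'$, $y\le y'<y+Rt_j$, and $a$ is the prefix of $\tau$ of length $y'-Rt_j$. There are at most $DR$ of them, and all have position at least $y$.

Call $y\in\{1,\dots,L\}$ *bad* if one of the following occurs.

- The queue of some state and some class of position $y$ has more than $b$ tickets, and none of its first $b$ tickets is lucky.
- Some word in $\mathcal P_y$ has more than $h$ lucky upcoming tickets.

Put $M=NLb^D$. Condition on the outcomes of the tickets of position less than $y$. By Lemma 3.2 (iv), this fixes $\mathcal P_y$ and all queues of position $y$, while the tickets in the two events above remain independent. There are at most $ND|\mathcal P_y|$ nonempty queues. Hence, if $|\mathcal P_y|\le M$, the conditional probability that $y$ is bad is at most

$$NDM(1-p)^b+M(DRp)^{h+1}\le2NDM\theta^{-h}.$$

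Here we used $(1-p)^b\le e^{-\theta^2}\le\theta^{-h}$ and $DRp\le1/\theta$, both of which follow from (2). Since $L\le16N\theta$ and $2D\le\theta$, the probability that some bad $y$ has $|\mathcal P_y|\le M$ is at most

$$2DL^2N^2\theta^{4D-h}\le256N^4\theta^{4D+3-h}\le1/N.$$

Assume from now on that there is no such $y$.

We prove by induction on $y\le L$ that $y$ is not bad and that (a) holds at position $y$. For $y=0$, only the empty record can be live. Let $y\ge1$. Each word of $\mathcal P_y$ comes from extending a live record of smaller length at some state, and each extension creates at most one word of length $y$. Thus $|\mathcal P_y|\le Nyb^D\le M$, and so $y$ is not bad.

Let $x$ be an entry of position $y$ that is live at $w$. Choose $\tau\in\mathcal P_y$ with $\Lambda_w(\tau)=\lambda_w(x)$ as follows. If $x$ is a record, take $\tau=x$. If $x$ is a class, take a minimizer in Lemma 3.2 (iii).

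Consider a proper ancestor $C_i(\tau)$ of $x$. The prefix of $\tau$ of length $y_i(\tau)$ has the ticket $T_i(\tau)$, and its $\Lambda_w$-value is at most $\lambda_w(x)$ by Lemma 3.2 (ii). We claim that $T_i(\tau)$ is among the first $b$ tickets in the queue of $(w,C_i(\tau))$. Otherwise, since no position up to $y$ is bad, a lucky ticket precedes it. Lemma 3.2 (iii) then gives $\lambda_w(C_i(\tau))\le\lambda_w(x)$, which contradicts that $x$ is live.

Consequently, given $w$, $y$ and $a_{i+1}(\tau)$, there are at most $b$ possibilities for $a_i(\tau)$. We apply this downwards from the empty anchor $a_D(\tau)$. A class of level $j$ and position $y$ is determined by $a_{j+1}(\tau)$. A record of length $y$ is determined by $a_0(\tau)$, because its last $R$ letters are blanks. This proves (a) and completes the induction.

For (b), let $J$ be the set of pairs $(\tau,j)$ such that $\tau$ is a prefix of $\sigma$ that wins at level $j$. Each pair accounts for at most $2t_j$ free blanks of $\sigma$. The ticket $T_j(\tau)$ is an upcoming ticket of each of the $Rt_j$ prefixes of $\sigma$ whose length lies in $(|\tau|-Rt_j,\,|\tau|]$. These lengths lie in $[1,L]$ because the ticket is valid. Distinct pairs have distinct tickets, and each such prefix has at most $h$ lucky upcoming tickets. Double counting gives

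$$\sum_{(\tau,j)\in J}Rt_j\le h|\sigma|.$$

So $\sigma$ has at most $2h|\sigma|/R=|\sigma|/2$ free blanks. It has exactly $(R+1)\#\sigma$ other letters, and $\#\sigma\le4k$. This proves (b). $\square$

### 3.3 Following the Optimal Path

The next lemma holds for every outcome of the lottery.

**Lemma 3.4.** *Some record $\sigma^*$ that is live at a state of $V_n$ satisfies $g(\mathrm{OPT})\le k+(r+1)|\sigma^*|$.*

*Proof.* Let $w_0,\dots,w_n$ be an optimal path, and let $z_i$ be its load at $w_i$. We walk along this path and maintain a record $\sigma$ with $\lambda_{w_i}(\sigma)\le z_i$, starting from the empty record. By Line 5 and the monotonicity of the arc functions, the invariant is preserved when we pass to the next state. At $w=w_i$, we make the following moves as long as one applies.

- If $\sigma$ is not live, then $\lambda_w(C_j(\sigma))\le\lambda_w(\sigma)$ for some $j$. By Lemma 3.2 (iii), there is a created word $\tau$ that wins at level $j$, with $C_j(\tau)=C_j(\sigma)$ and $\lambda_w(\bar\tau)\le\lambda_w(\sigma)$. We replace $\sigma$ by $\bar\tau$.
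- If $\sigma$ is live, $w$ carries an item, and $g(\sigma+e(w))\ge\#\sigma+1$, then the algorithm has produced $\mathrm{ext}(\sigma,w)$ with the same load. We replace $\sigma$ by this record.

Both moves preserve the invariant. The first satisfies (3) by Lemma 2.1, and the second does so trivially. In particular, every move increases the length, so the process is finite. Let $\sigma^*$ be the final record. It is live at $w_n$.

Let $o_1,\dots,o_m$ be the items at the item-carrying states of the path, in order, so that $m\le k$. Let $\sigma_i$ be our record when the moves at the state of $o_i$ end, and let $\sigma_0$ be empty. Then

$$g(\sigma_i+o_i)<\#\sigma_i+1\qquad(1\le i\le m).\tag{4}$$

By (3) and the triangle inequality,

$$\sum_{i=1}^md(\sigma_{i-1},\sigma_i)\le(R+1)(r+1)|\sigma^*|.\tag{5}$$

Let $\pi_i$ be the longest common prefix of $\sigma_{i-1}$ and $\sigma_i$. Let $Z_i$ consist of $o_1,\dots,o_i$ and the items of $\sigma_1,\dots,\sigma_i$, with $Z_0=\emptyset$. The items of $\pi_i$ belong both to $Z_{i-1}$ and to $\sigma_i$. Using submodularity and monotonicity, and then (4) and Lemma 3.2 (ii), we obtain

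$$g(Z_i)-g(Z_{i-1})\le g(\sigma_i+o_i)-g(\pi_i)\le1+\#\sigma_i-\#\pi_i\le1+\frac{d(\sigma_{i-1},\sigma_i)}{R+1}.$$

The last step holds because the part of $\sigma_i$ after $\pi_i$ has length $d(\sigma_{i-1},\sigma_i)$, and each non-blank letter in it is followed by $R$ blanks. Since $\mathrm{OPT}\subseteq Z_m$, summing over $i$ and applying (5) proves the lemma. $\square$

*Proof of Theorem 3.1.* Assume that the conclusions of Lemma 3.3 hold. The witness of $\sigma^*$ is a candidate for the output $S$, so $g(S)\ge g(\sigma^*)\ge\#\sigma^*$. Lemmas 3.3 (b) and 3.4 give

$$g(\mathrm{OPT})\le k+2(r+1)(R+1)\,g(S).$$

Since $k\le g(\mathrm{OPT})/2$, and $g$ is proportional to $f$ on feasible solutions, the ratio follows.

We next explain how the tickets are stored. A valid ticket $(j,y,a)$ has $y=|a|+Rt_j$, so each word $a$ is the anchor of at most $D$ valid tickets. We draw their outcomes when $a$ is created, which happens only once. These $D=O(\log N)$ bits are kept with every stored record that has the prefix $a$. An extension consults only tickets anchored at prefixes of the word being built, so all the required outcomes are available.

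By Lemma 3.3 (b), an entry takes $O(L)$ words of space, including its witness and ticket bits. After Line 13, a table has $O(DLb^D)$ entries, and at most $2W$ tables are kept. While one state is processed, Line 5 produces $O(WDLb^D)$ entries. There are then $O(Lb^D)$ extensions, each adding $O(DL)$ entries. By (2), the total space is $O(WDL^3b^D)=O(Wk^3\theta^{4D+4})$. $\square$

### 3.4 Proofs of Theorems 1.1 and 1.2

By (A2) and (A3), the optimal value is either $0$ or in $[1,k\Delta]$. We run Lottery$(v)$ in parallel for all powers of two $v\in[1,k\Delta]$. We stop any run that exceeds the space bound of Theorem 3.1, and return the best output of the others.

If the optimal value is positive, one of the guesses satisfies $v\le f(\mathrm{OPT})\le2v$, and Theorem 3.1 applies to it. If it is $0$, any feasible solution is optimal. In that case each run returns one with probability at least $1-1/N$, since Lemma 3.3 does not use the assumption on $v$ and the empty record is live wherever its load is finite.

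The space is $O(Wk^3\theta^{4D+4}\log(k\Delta))$, and the time per layer is polynomial in this bound. It remains to choose $r$ and $\theta$.

*Proof of Theorem 1.1.* Take $r=\lceil\ell^\varepsilon\rceil$ and $\theta=24\ell^2$. Since $R\le24\ell$, the loss $4(r+1)(R+1)$ is $O(\log^{1+\varepsilon}N)$. We have $\theta\le\ell^4\le r^{4/\varepsilon}$ and $r^{D-1}\le16k$. Hence

$$\theta^{4D+4}=\theta^8\,\theta^{4(D-1)}\le\theta^8(16k)^{16/\varepsilon}=O(k^{16/\varepsilon}\log^{16}N).\qquad\square$$

*Proof of Theorem 1.2.* Take $r=2$, so that $D=O(\log k)$, and take $\theta=\lceil24\ell^2N^{\delta/(4D+4)}\rceil$. Then $\log_\theta N\le(4D+4)/\delta$, and so the loss is $O(\delta^{-1}\log k)$. Moreover, $k^3\theta^{4D+4}\le N^\delta(\log N)^{O(\log k)}$. $\square$

## 4 Lower Bound for Increasing Subsequences

We use the following form of the set disjointness bound [14, 18]. Alice and Bob hold sets $X,Y\subseteq\{1,\dots,m\}$ with $|X\cap Y|\le1$. Any public-coin protocol that decides whether the sets intersect, with error probability at most $1/3$, communicates $\Omega(m)$ bits.

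A *node* of depth $j\le d$ is a sequence $(\beta_1,i_1,\dots,\beta_j,i_j)$ in which each $\beta$ is a bit and each $i$ lies in $\{1,\dots,3m\}$. The items are the nodes of depth $d$, and the other nodes are *internal*. Items arrive in lexicographic order. The size of an item is its rank in the lexicographic order of the sequences $(\beta_1,-i_1,\dots,\beta_d,-i_d)$.

Two items form an increasing pair exactly when their first difference is in a $\beta$-coordinate. Thus a set is feasible if and only if, for every internal node $u$ and bit $\beta$, it has items below at most one of the nodes $(u,\beta,i)$. In particular, a feasible set has at most $2^d=k$ items.

Let $\omega$ assign an independent uniform bit $\omega(u,i)$ to every internal node $u$ and index $i$. An item $(\beta_1,i_1,\dots,\beta_d,i_d)$ *covers* $\omega$ if $\omega(u_{j-1},i_j)=\beta_j$ for all $j$, where $u_{j-1}$ is its ancestor of depth $j-1$. Let $f(S)$ be the probability that some item of $S$ covers $\omega$. This is a coverage function with all singleton values equal to $1/k$.

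An instance specifies two sets $A_0(u),A_1(u)$ of $m$ indices each, for every internal node $u$. An item appears in the stream if $i_j\in A_{\beta_j}(u_{j-1})$ for all $j$. Exactly $n=(2m)^d$ items appear.

We define distributions $H_0,\dots,H_{k-1}$ on instances. List the binary strings of length less than $d$ as $x_1,\dots,x_{k-1}$, in order of nondecreasing length. To sample from $H_t$, give the root the empty string as its *address*, and proceed downwards as follows.

- If $u$ has an address $x\in\{x_1,\dots,x_t\}$, choose $(A_0(u),A_1(u))$ uniformly among the pairs with exactly one common index $i$. Give $(u,0,i)$ and $(u,1,i)$ the addresses $x0$ and $x1$.
- For every other internal node, choose the pair uniformly among the disjoint pairs.

**Lemma 4.1.** *The optimal value is at most $4/(d+4)$ for every instance from $H_0$. It is $1$ for every instance from $H_{k-1}$.*

*Proof.* For a set of items below a node $u$, define its value *relative to $u$* by ignoring the covering conditions at the proper ancestors of $u$. Suppose that a feasible set below $u$ uses the children $(u,0,i)$ and $(u,1,i')$, with relative values $\alpha'$ and $\alpha''$. An unused side has value $0$.

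If $i\neq i'$, the two sides depend on disjoint sets of bits of $\omega$, and the value relative to $u$ is $1-(1-\alpha'/2)(1-\alpha''/2)$. If $i=i'$, the two sides require opposite values of $\omega(u,i)$, and the value is $(\alpha'+\alpha'')/2$.

In $H_0$, only the first case occurs. So the optimal value is at most $\alpha_d$, where $\alpha_0=1$ and $\alpha_{j+1}=\alpha_j-\alpha_j^2/4$. Since $1/\alpha_{j+1}\ge1/\alpha_j+1/4$, we get $\alpha_d\le4/(d+4)$.

In $H_{k-1}$, the $k$ items that have addresses form a feasible set for which only the second case occurs. Its value is $1$. $\square$

*Proof of Theorem 1.3.* Consider an algorithm as in the theorem that uses $B$ bits of space. Say that it *accepts* if its output has value more than $4/(d+4)$. By Lemma 4.1, it accepts with probability at most $1/3$ on $H_0$ and at least $2/3$ on $H_{k-1}$. Hence, for some $t$, its acceptance probabilities on $H_{t-1}$ and $H_t$ differ by at least $1/(3k)$.

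In both distributions, exactly one node $u$ has the address $x_t$, and all its internal proper descendants receive disjoint pairs. The joint distribution of $u$ and of the pairs at all other nodes is the same in $H_{t-1}$ and $H_t$. Given these, the pair at $u$ is a uniform disjoint pair in $H_{t-1}$, and a uniform pair with one common index in $H_t$.

Alice and Bob use public coins to sample $u$ and all the other pairs. Alice pads $X$ to size $m$ with indices from $\{m+1,\dots,2m\}$, and Bob pads $Y$ with indices from $\{2m+1,\dots,3m\}$. They apply a public random permutation of the indices and use the resulting sets as $A_0(u)$ and $A_1(u)$. The instance has distribution $H_{t-1}$ if $X\cap Y=\emptyset$, and $H_t$ otherwise.

Alice knows the part of the stream before the items beginning with $(u,1)$, and Bob knows the rest. They can therefore simulate the algorithm with $O(qB)$ bits of communication. After $O(k^2)$ independent repetitions, they can decide whether $X$ and $Y$ intersect with error probability at most $1/3$. Thus $qBk^2=\Omega(m)=\Omega(n^{1/d})$. $\square$

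**Remark 4.2.** The offline limitation mentioned after Theorem 1.1 follows from a known reduction; see [4]. Halperin and Krauthgamer [10] show that, for any fixed $\varepsilon>0$, group Steiner tree on inputs of size $\nu$ cannot be efficiently approximated within $\log^{2-\varepsilon}\nu$ unless NP has randomized quasi-polynomial-time algorithms.

Closed walks of bounded length from the root are described by a layered program with $N=O(\nu^2)$. Its intermediate layers are copies of the vertex set, and its arcs add shortest-path distances to the load. Guess the optimal tree cost, and allow walks of twice that length. Given a $(1/\log^{1-\varepsilon}N)$-approximation algorithm for the problem (1), apply it repeatedly to the coverage function of the groups not yet visited. After $O(\log^{2-\varepsilon}\nu)$ walks, all groups are visited, which contradicts the hardness bound with $\varepsilon/2$ in place of $\varepsilon$.
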